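# Individual tracking errors in time-varying games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of following a moving Nash equilibrium can be divided among the players. The stage games are strongly monotone with interior equilibria, feedback consists of noisy payoff gradients, and the equilibrium action of player $i$ has total variation at most $V_i$ over $T$ stages. For smooth games, we show that the players can guarantee cumulative squared errors $R_1,\dots,R_N$ if and only if, up to logarithmic factors, $R_i^2R_j\ge TV_iV_j$ and $R_i\ge V_j$ for all $i,j$. Thus a slowly drifting player can be shielded from a quickly drifting one, but beyond a certain point the latter must deliberately track worse. The lower bounds hold for a central planner in quadratic games, and they are attained by uncoupled players who share a random schedule. If payoff gradients are only Lipschitz, shielding is impossible: every player's optimal rate is that of the fastest player.

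## 1. Introduction

When a game changes over time, its equilibrium need not move at the same speed in every coordinate. One firm's equilibrium output may follow the weather while another's barely moves. Guarantees for learning in such games usually concern the sum of the players' errors. This sum is governed by the fastest coordinate, so it says little about anybody else.

A slow player's gradient is evaluated at the actions of the fast players, and is therefore distorted by their errors. On the other hand, a slow player can average over a long period and may hope that these distortions cancel. This leads to our question: *If each player's equilibrium action has its own variation budget, which vectors of individual tracking errors can be guaranteed?*

**Our contributions and prior work.** Let $V_i\in[1,T]$ bound the variation of player $i$'s equilibrium action, and let $R_i$ bound their expected cumulative squared distance from it. For a single agent with noisy observations, the optimal rate is $T^{1/3}V_i^{2/3}$, as shown by Baby and Wang [2]. We call this the *solo rate*. Throughout the introduction we ignore logarithmic factors.

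*Smooth games.* When the payoff gradients have Lipschitz Jacobians, the achievable vectors are exactly those with

$$R_i^2R_j\ge TV_iV_j\quad\text{and}\quad R_i\ge V_j\qquad\text{for all players }i,j.\tag{1.1}$$

Necessity is Theorem 4.1 and sufficiency is Theorem 6.1. The case $i=j$ gives the solo rate. The other inequalities have three consequences.

1. The best error available to player $i$ is $\max\{T^{1/3}V_i^{2/3},V_{\max}\}$, where $V_{\max}=\max_jV_j$. This can be polynomially smaller than the optimal total error $T^{1/3}V_{\max}^{2/3}$.
2. Two players can both attain their solo rates only if their budgets are of the same order.
3. For any number of players, the Pareto frontier lies on a single explicit curve (Lemma 3.1).

For example, take $V_1=1$ and $V_2=T^{1/3}$. The solo rates are $T^{1/3}$ and $T^{5/9}$. The frontier is the arc $R_1^2R_2=T^{4/3}$ joining $(T^{1/3},T^{2/3})$ to $(T^{7/18},T^{5/9})$.

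*Lipschitz games.* If the payoff gradients are only assumed Lipschitz, the optimal error of every player is $T^{1/3}V_{\max}^{2/3}$ (Theorems 4.2 and 6.1). The lower bound applies even to a player with a fixed, known payoff function and a constant equilibrium action.

*Earlier tracking bounds.* The individual errors and budgets come from the 2018 preprint of Duvocelle, Mertikopoulos, Staudigl and Vermeulen [5]. Its Theorem 7.1 asserts $R_i=\mathcal O(T^{2/3}V_i^{1/3})$ for each player, by applying strong monotonicity to one player's component at a time. By (1.1), no policy has this guarantee when $V_{\max}\gg T^{2/3}V_i^{1/3}$. The total-error bound of the journal version [6] is not affected.

Yan et al. [18] improved the total error to $T^{1/3}V_{\max}^{2/3}$ for exact gradients. Hadiji et al. [8] obtained path-length bounds for contractive methods, also with exact feedback. Dong et al. [4] treat bandit feedback; they define individual variations, but impose a common bound on them and estimate a sum over players. Khodadadian [9] gives separate bounds for two drifting linear recursions when the slow one evolves independently of the fast one. Our problem is precisely the influence of the fast recursion on the slow one. We know of no earlier result on the achievable region of individual errors. Trade-offs of a related kind, between regret and estimation, are known for stationary bandits [3, 16].

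**Notation.** Vector norms are Euclidean and matrix norms are operator norms. We assume $T\ge3$ and write $\ell=\log T$ and $\nu_i=V_i/T$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $N$, the action sets and the regularity and noise parameters, but not on $T$, the budgets or the target errors.

## 2. Preliminaries

### 2.1. Strongly monotone games

Each player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ and a payoff function $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Write $v_i=\nabla_{x_i}u_i$ and $v=(v_i)_i$. Fix $0<\beta\le L$, $\rho>0$ and $H\ge0$.

We call a game *Lipschitz* if

$$\langle v(x')-v(x),x'-x\rangle\le-\beta\|x'-x\|^2,\qquad\|v(x')-v(x)\|\le L\|x'-x\|$$

on $\mathcal X$, and the ball of radius $\rho$ around its unique Nash equilibrium $\hat x$ lies in $\mathcal X$. In particular, $v(\hat x)=0$. We call the game *smooth* if, in addition, $v$ has an $H$-Lipschitz Jacobian, and *quadratic* if $v$ is affine.

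### 2.2. Removing the constraints

Let $\Pi=(\Pi_i)_i$ be the projection onto $\mathcal X$, and let $\kappa=L^2/\beta$. We extend $v$ to the whole space by Robinson's normal map [15],

$$\tilde v(y)=v(\Pi y)-\kappa(y-\Pi y).$$

Put $\mu=\beta/4$ and $\tilde L=L+\kappa$. A square matrix $A$ is *admissible* if $\|A\|\le\tilde L$ and $\langle Ax,x\rangle\ge\mu\|x\|^2$ for all $x$.

**Lemma 2.1.** *In a Lipschitz game, for all $y,y'$ there is an admissible $B$ with $\tilde v(y')-\tilde v(y)=-B(y'-y)$. In a smooth game, $A=-\nabla v(\hat x)$ is admissible and*

$$\|\tilde v(y)+A(y-\hat x)\|\le C\|y-\hat x\|^2\quad\text{for all }y.$$

*Both statements persist if some players are fixed at their equilibrium actions and their components are deleted.*

*Proof.* Let $z=y'-y$, $a=\Pi y'-\Pi y$ and $b=z-a$. Then $\langle a,b\rangle\ge0$. Hence $w=\tilde v(y)-\tilde v(y')$ satisfies $\|w\|\le\tilde L\|z\|$ and

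$$\langle w,z\rangle\ge\beta\|a\|^2-L\|a\|\|b\|+\kappa\|b\|^2\ge\tfrac\beta2(\|a\|^2+\|b\|^2)\ge\mu\|z\|^2.$$

These two inequalities survive the deletion of fixed players. For $z\ne0$, write $w=\alpha z+w_\perp$ with $w_\perp\perp z$, and take $B=\alpha I+(w_\perp z^\top-zw_\perp^\top)/\|z\|^2$. Then $Bz=w$, the symmetric part of $B$ is $\alpha I$ with $\alpha\ge\mu$, and $\|B\|=\|w\|/\|z\|$.

The quadratic estimate holds with constant $H/2$ when $\|y-\hat x\|\le\rho$, and with constant $2\tilde L/\rho$ otherwise. ∎

## 3. Problem setup

### 3.1. Stage games and feedback

A sequence of games $\mathcal G^1,\dots,\mathcal G^T$ is fixed before play. Its equilibria satisfy

$$\sum_{t<T}\|\hat x_i^{t+1}-\hat x_i^t\|\le V_i\qquad\text{for all }i.$$

Within the class considered, the payoff functions may otherwise change arbitrarily.

At stage $t$ the players choose $X^t\in\mathcal X$, and player $i$ receives $Y_i^t=v_i^t(X^t)+U_i^t$. Let $\mathcal F^t$ be generated by a random seed, drawn before play, and by all signals up to stage $t$. We assume

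$$\mathbb E[U^t\mid\mathcal F^{t-1}]=0,\qquad\mathbb E[\exp(\|U^t\|^2/\sigma^2)\mid\mathcal F^{t-1}]\le e.\tag{3.1}$$

An *instance* consists of such a sequence of games and such a noise law.

A *policy* chooses an $\mathcal F^{t-1}$-measurable profile $X^t$. It may depend on $T$, the budgets and the fixed parameters. It is *uncoupled* if $X_i^t$ depends only on the seed and on player $i$'s own past signals. The seed is common to all players.

### 3.2. Individual errors

Following [5], the tracking error of player $i$ is

$$\operatorname{err}_i=\sum_{t=1}^T\|X_i^t-\hat x_i^t\|^2.$$

The minimal points of the region (1.1) have a simple form.

**Lemma 3.1.** *For every $M>0$, the vector*

$$R_k^M=\max\big\{MV_k,\ \sqrt{TV_k/M},\ V_{\max}\big\}$$

*satisfies (1.1). Conversely, if $R$ satisfies (1.1), there is an $M$ with $R_k^M\le\min\{R_k,T\}$ for all $k$.*

*Proof.* We have $(R_i^M)^2R_j^M\ge(TV_i/M)(MV_j)$, which gives the first claim. For the second, replace each $R_k$ by $\min\{R_k,T\}$. This preserves (1.1), because a product $R_i^2R_j$ with a factor equal to $T$ is at least $TV_{\max}^2$. Then take $M=\max_iTV_i/R_i^2$. ∎

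## 4. Lower bounds

In this section, $\mathcal X_k=[-1,1]$ for all $k$, $\beta=\rho=1/2$, $L=2$ and $\sigma=3$. Policies need not be uncoupled.

**Theorem 4.1.** *Suppose a policy guarantees $\mathbb E[\operatorname{err}_k]\le R_k$ for all $k$ in all quadratic instances. Then, for all $i,j$,*

$$R_i^2R_j\ge c\,TV_iV_j/\log T\qquad\text{and}\qquad R_i\ge cV_j.$$

**Theorem 4.2.** *Suppose a policy guarantees $\mathbb E[\operatorname{err}_i]\le R_i$ in all Lipschitz instances. Then $R_i\ge c\,T^{1/3}V_{\max}^{2/3}/\log^2T$.*

Both proofs draw an instance at random from the family

$$u_i^t=-\tfrac12\big(x_i-g_t(x_j)\big)^2,\qquad u_j^t=-\tfrac12(x_j-\theta_t)^2.\tag{4.1}$$

Any other player $k$ has payoff $-x_k^2/2$ and exact signals. We always have $|g_t|,|g_t'|,|\theta_t|\le1/2$. These games are therefore Lipschitz, with $\hat x_j^t=\theta_t$ and $\hat x_i^t=g_t(\theta_t)$. Since the actions are known, the signals amount to

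$$y_t=g_t(X_j^t)+U_i^t,\qquad z_t=\theta_t+U_j^t.$$

Independent standard Gaussian errors in these two coordinates satisfy (3.1).

We use one standard fact. Let $\omega$ be a uniform sign and let $X$ be a function of some data. Let $I$ be the mutual information between $\omega$ and the data, and let $\mathrm{TV}$ be the total variation distance between the laws of the data given $\omega=\pm1$. Then

$$\mathbb E(X-a\omega)^2\ge a^2\big(1-\min\{2I,\mathrm{TV}\}\big).\tag{4.2}$$

Indeed, if $\bar\omega$ is the posterior mean, the left side is at least $a^2(1-\mathbb E\bar\omega^2)$. We have $\mathbb E\bar\omega^2\le\mathbb E|\bar\omega|=\mathrm{TV}$, and Pinsker's inequality gives $\mathbb E\bar\omega^2\le2I$.

Whenever we divide time into blocks, the last block may be shorter.

### 4.1. Quadratic games

The main construction hides the slow equilibrium in the product of two quickly changing signs. Priors of this kind are used in semiparametric estimation [14]. Here, the information about one of the signs is determined by the fast player's actions, and we bound it in terms of that player's error.

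*Proof of Theorem 4.1.* Write $E_k=R_k/T$.

**Step 1: $E_j\ge\nu_j^{2/3}/8$ for every $j$.** This is the classical argument. Take $g_t=0$, Gaussian noise, and blocks of length $n=\lceil\nu_j^{-2/3}\rceil$. On each block let $\theta_t$ be $\delta=\nu_j^{1/3}/2$ times an independent uniform sign. The variation is at most $2\delta T/n\le V_j$. The information about each sign is at most $n\delta^2/2\le1/4$, so (4.2) gives the claim.

**Step 2: $E_i\ge\nu_j/32$ for all $i,j$.** By Step 1 we may assume $i\ne j$. Let $\omega,b_1,b_2,\dots$ be independent uniform signs. For $t\le\lfloor V_j\rfloor$ put

$$g_t(x)=b_tx/2,\qquad\theta_t=\omega b_t/2.$$

Afterwards, freeze the game and give exact signals. The budgets are respected, and $\hat x_i^t=\omega/4$ throughout.

For $t\le\lfloor V_j\rfloor$, let $y_t=\alpha_tX_j^t$ and $z_t=\zeta_t$, where the pair of signs $(\alpha_t,\zeta_t)$ is drawn afresh with law

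$$\mathbb P(\alpha_t=\alpha,\ \zeta_t=\zeta)=\tfrac14\big(1+\tfrac12b_t\alpha+\tfrac12\omega b_t\zeta\big).$$

In each instance the signals are unbiased and $\|U^t\|^2\le9/2$, so (3.1) holds. After averaging over $b_t$, the pair is uniform, whatever the value of $\omega$. These stages thus reveal nothing about $\omega$, and $R_i\ge\lfloor V_j\rfloor/16\ge V_j/32$.

**Step 3: the product inequality.** We must show that $E_i^2E_j\ge c\nu_i\nu_j/\ell$. Step 1 gives this when $\nu_i\ge\nu_j$, so assume $\nu_i<\nu_j$. Put $\delta=\sqrt{8E_i}$. If $\delta^3>\nu_j/(400\ell)$, Step 1 gives

$$E_i^2E_j=E_i^{3/2}\cdot E_i^{1/2}E_j\ge c(\nu_j/\ell)\,\nu_i^{1/3}\nu_j^{2/3}\ge c\nu_i\nu_j/\ell.$$

We may therefore assume $\delta^3\le\nu_j/(400\ell)$. Step 2 gives $2\delta\ge\nu_j$, so

$$n:=\lceil2\delta/\nu_j\rceil\le4\delta/\nu_j,\qquad W:=n\lceil\nu_j/\nu_i\rceil\in[2\delta/\nu_i,\ 8\delta/\nu_i].$$

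Divide time into periods of length $W$, and each period into blocks of length $n$. Draw an independent uniform sign $\omega$ for each period and $b$ for each block. Use Gaussian noise and set

$$g_t(x)=bx/2,\qquad\theta_t=\delta\omega b,\qquad\text{so that}\qquad\hat x_i^t=\delta\omega/2.$$

The variations of $\hat x_j$ and $\hat x_i$ are at most $2\delta T/n\le V_j$ and $\delta T/W\le V_i$.

Fix a block and condition on the history before it. With sums taken over the block, put

$$x_t=X_j^t/2,\qquad\Sigma=\sum x_t^2,\qquad a=\sum x_ty_t,\qquad a'=\delta\sum z_t.$$

For signs $b,b'$, let $P_{b,b'}$ be the law of the block's signals when $y_t$ has conditional mean $bx_t$ and $z_t$ has mean $b'\delta$. If the block has length $n'$, the density of this law relative to pure noise is

$$\exp\big(ba+b'a'-\Sigma/2-n'\delta^2/2\big).$$

Given $\omega$, the law of the block is $P_\omega=\frac12(P_{1,\omega}+P_{-1,-\omega})$. With $\bar P=\frac12(P_++P_-)$, we get

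$$\frac{dP_\omega}{d\bar P}=\frac{\cosh(a+\omega a')}{\cosh a\,\cosh a'}=1+\omega\tanh a\,\tanh a'.\tag{4.3}$$

Bounding the relative entropy by the $\chi^2$-divergence yields

$$\mathrm{KL}(P_\omega\|\bar P)\le\bar{\mathbb E}[\tanh^2a\,\tanh^2a'].$$

Let $h=5\delta\sqrt{n\ell}$, so that $h^2\le100\,\delta^3\ell/\nu_j\le1/4$. We make three observations.

- Under each $P_{b,b'}$, the variable $a'$ is Gaussian, with variance and absolute mean at most $n\delta^2\le1$. Hence $\bar P(|a'|>h)\le2T^{-8}$.
- Under each $P_{b,b'}$, we have $a=b\Sigma+\Xi$, where $\Xi$ is a martingale sum with $\mathbb E\Xi^2=\mathbb E\Sigma$. Since $\tanh^2a\le2\min\{1,\Sigma\}^2+2\Xi^2$, we get $\bar{\mathbb E}\tanh^2a\le4\bar{\mathbb E}\Sigma$.
- The density (4.3) is at least $1/2$ on $\{|a'|\le h\}$, and $\Sigma\le T$. Hence $\bar{\mathbb E}\Sigma\le2\mathbb E_\omega\Sigma+2T^{-7}$.

Together they give

$$\mathrm{KL}(P_\omega\|\bar P)\le8h^2\,\mathbb E_\omega\Sigma+4T^{-7}.$$

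The conditional information that the block carries about $\omega$ is at most the expectation of the left side.

Let $I_{\mathrm{tot}}$ be the sum, over periods, of the mutual information between the period's sign and the history up to the period's end. Each such sign is independent of the history before its period. Also $x_t^2\le\frac12[(X_j^t-\theta_t)^2+\delta^2]$. The chain rule therefore gives

$$I_{\mathrm{tot}}\le4h^2T(E_j+\delta^2)+4T^{-6}.$$

On the other hand, (4.2) gives $TE_i\ge\frac{\delta^2}4(T-2WI_{\mathrm{tot}})$, that is, $WI_{\mathrm{tot}}\ge T/4$. Since $W\le4T$, it follows that

$$4Wh^2(E_j+\delta^2)\ge1/8.$$

Finally, $\delta^2\le\nu_j^{2/3}\le8E_j$ and $Wh^2\le800\,\delta^4\ell/(\nu_i\nu_j)$. Substituting $\delta^4=64E_i^2$ completes the proof. ∎

### 4.2. Lipschitz games

Without a curvature bound, the slow equilibrium can be encoded in oscillations too fine to resolve. We use two priors with matching moments, a device from the estimation of nonsmooth functionals [12].

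*Proof of Theorem 4.2.* Choose $j$ with $V_j=V_{\max}$. By Step 1 above, we may assume $j\ne i$. Put

$$K=\lceil\log_2(2T)\rceil,\qquad h=\frac{\nu_j^{1/3}}{2\pi K},\qquad n=\lceil\nu_j^{-2/3}\rceil,\qquad g_t(x)=\frac h2\cos\frac xh.$$

Draw one uniform sign $\omega$. On each block of length $n$, let $\theta_t=\pi hB$, where $B$ is drawn afresh from the $\mathrm{Binomial}(K,1/2)$ law conditioned on $(-1)^B=\omega$. Then $\hat x_i^t=\omega h/2$ is constant, and the variation of $\hat x_j$ is at most $\pi hKT/n\le V_j$.

Use Gaussian noise. Since $g_t$ is known, only the block averages of $z_t$ carry information about $\omega$. We may complete the last block, as this only adds data.

Let $\phi$ be the law $\mathcal N(0,1/(Kn))$ and let $\phi'$ be its translate by $\pi h$. By the binomial theorem, half the difference between the two conditional laws of a block average is the convolution power $\big(\frac12(\phi-\phi')\big)^{*K}$. Moreover,

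$$\tfrac12\|\phi-\phi'\|_1\le\pi h\sqrt{Kn/(2\pi)}\le\tfrac12.$$

The total variation distance is thus at most $2^{-K}$ per block, and at most $1/2$ overall. By (4.2), $R_i\ge Th^2/8$. ∎

*Remark 1.* Step 2 uses noise that is correlated across players. In smooth games with $H\ge1/2$, independent Gaussian noise gives the same bound up to logarithms. Repeat the last proof on the first $\lfloor V_j\rfloor$ stages, with $n=1$, $h=1/(2\pi K)$ and $g_t(x)=\frac{h^2}2\cos(x/h)$. This yields $R_i\ge cV_j/\ell^4$.

## 5. Distributed learning

The following heuristic explains our policy. To maintain accuracy $\varepsilon$, player $i$ needs about $\varepsilon^{-2}$ reliable signals in every $\varepsilon/\nu_i$ stages. These take up a fraction $p=\nu_i/\varepsilon^3$ of the time. During those stages, a faster player $j$ must keep their lag below $\varepsilon$, which calls for a step-size $\gamma=\nu_j/\varepsilon$. The resulting fluctuations have variance $\gamma$. They average out for player $i$, while player $j$ pays $p\gamma=\nu_i\nu_j/\varepsilon^4$ per stage. This is the product inequality in (1.1).

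A variation budget can be spent in bursts, so the actual policy runs such *probes* at random times and at all dyadic accuracies. Random scheduling at several scales is familiar from non-stationary bandits and reinforcement learning [1, 17]. We combine the scales by intersecting confidence sets, following Lepski [11] and Goldenshluger and Nemirovski [7]. Two further devices keep the probes affordable: a dead zone for slow players and a spending limit for all participants.

### 5.1. Parameters

Order the players so that $\nu_1\le\dots\le\nu_N$. By Lemma 3.1, it suffices to treat targets $E_k=R_k/T$ such that

$$\nu_N\le E_k\le1,\qquad E_i^2E_k\ge\nu_i\nu_k,\qquad E_k\text{ is nondecreasing},\qquad E_k/\nu_k\text{ is nonincreasing}.\tag{5.1}$$

Let $\eta=\mu/(2\tilde L^2)$. The *scales* of player $i$ are the numbers $J\in\{1,\frac12,\frac14,\dots\}$ with $J\ge\sqrt{E_i}$. For each pair $(i,J)$, define

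$$p=\frac{\nu_i}{JE_i},\qquad n=\Big\lceil\frac{8\ell}{\mu\eta J^2}\Big\rceil,\qquad\gamma_k=\eta\max\Big\{J^2,\frac{J\nu_k}{E_i}\Big\}\quad(k\ge i),$$

and let $m$ be the power of two in $[2n/p,4n/p)$.

The players $k\ge i$ are the *participants* for $(i,J)$. A participant is *slow* if $\nu_k\le JE_i$, and *fast* otherwise. Since $\nu_i\le E_i^{3/2}\le JE_i$, player $i$ is slow and $p\le1$. We also have

$$\eta J^2=\gamma_i\le\gamma_k\le\eta J,\qquad nJ^2\le C\ell,\qquad Jm\le C\ell E_i/\nu_i,\qquad m\le C\ell T.\tag{5.2}$$

For participants $j,k$, we will need

$$p\gamma_k\le\eta E_k\ \text{ if $k$ is fast},\qquad p\min\{1,\gamma_k/\gamma_j\}\,E_j\le E_k.\tag{5.3}$$

The first inequality is $E_i^2E_k\ge\nu_i\nu_k$. The second is clear for $j\le k$. If $j>k$ and $k$ is fast, its left side is at most $\nu_kE_j/\nu_j\le E_k$. If $j>k$ and $k$ is slow, it is at most $\nu_iE_j/\nu_j\le E_i\le E_k$.

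Finally, with constants $C_1,\dots,C_4\ge1$ chosen in Section 6, put

$$\lambda=C_1\ell^2,\qquad\Lambda=C_2\lambda,\qquad\Omega=2(1+C_4\ell^6)^N,\qquad Q_k=C_3\lambda^2mE_k\cdot\frac{\Omega J^2}{E_i}.$$

### 5.2. The policy

**Schedule.** Each pair $(i,J)$ has $\lceil24\ell\rceil$ *threads*, making $S\le C\ell^2$ threads in all. A *round* consists of $S$ consecutive stages, one assigned to each thread.

For the pair $(i,J)$, rounds are grouped into *epochs* of $m$ rounds. The first $m/2$ rounds of an epoch are its *possible starts*. In each epoch, each thread of $(i,J)$ uses the seed to pick a possible start $r$, uniformly and independently. It then runs a probe on its own stages in rounds $r,\dots,r+n-1$. These rounds lie within the epoch.

In round $r$, player $k$ holds a *baseline* action $Z_k(r)$. They play it at every stage unless a probe prescribes otherwise.

**Algorithm 1** (probe for $(i,J)$ with start $r$, as run by participant $k$).

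Set $y_k^0=Z_k(r)$. For $s=0,\dots,n-1$:

1. *Dead zone.* If $k$ is slow and $\|y_k^s-y_k^0\|\le\lambda J$, set $\tilde y_k^s=y_k^0$. Otherwise set $\tilde y_k^s=y_k^s$. Let $x_k^s=\Pi_k\tilde y_k^s$.
2. *Spending limit.* If $\sum_{q\le s}\|x_k^q-Z_k(r+q)\|^2>Q_k$, quit, and play the baseline at this and all remaining stages of the probe.
3. *Update.* Otherwise play $x_k^s$, receive $Y_k$, and set $y_k^{s+1}=y_k^s+\gamma_k\big[Y_k-\kappa(\tilde y_k^s-x_k^s)\big]$.

Player $i$ privately records the *report* $y_i^n$, or $y_i^0$ if they have quit.

**Baselines.** In round $r$, let $\zeta_J$ be the coordinatewise median of player $i$'s reports from the preceding epoch of $(i,J)$. In the first epoch, set $\zeta_J=0$. Player $i$ finds the least scale $J^*$ for which

$$\mathcal X_i\cap\bigcap_{J\ge J^*}\{x:\|x-\zeta_J\|\le\Lambda J\}$$

is nonempty, and takes $Z_i(r)$ to be its point of least norm. If there is no such scale, $Z_i(r)=\Pi_i0$.

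This policy is uncoupled, and it uses the seed only for the schedule.

## 6. Explicit tracking bounds

**Theorem 6.1.** *(a) If $R$ satisfies (1.1), there is an uncoupled policy such that, in every smooth instance,*

$$\mathbb E[\operatorname{err}_k]\le C(\log T)^{12N+7}R_k\qquad\text{for all }k.$$

*(b) With $R_k=T^{1/3}V_{\max}^{2/3}$ for all $k$, the same conclusion holds for all Lipschitz instances.*

We first analyze one probe, assuming bounds on the baseline errors. We then construct deterministic bounds that hold throughout play and estimate their mean square. The instance is smooth until the last paragraph of the section.

Let $\bar T\le C\ell T$ be the least power of two that is at least $T$ and at least every epoch length. For the analysis, we continue play for $\bar T$ full rounds, with $\mathcal G^t=\mathcal G^T$ and $U^t=0$ for $t>T$. The *variation* of $\hat x_k$ over a set of rounds is the sum of $\|\hat x_k^{t+1}-\hat x_k^t\|$ over the stages $t$ in those rounds.

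### 6.1. Gradient play with unequal step-sizes

Let $\Gamma=\operatorname{diag}(\gamma_kI_{d_k})$ with $0<\gamma_k\le\eta$, and let $(A^s)$ be any sequence of admissible matrices. For $q\le s$, define

$$G(s,q)=(I-\Gamma A^{s-1})\cdots(I-\Gamma A^q)\,\Gamma,\qquad G(s,s)=\Gamma.$$

Write $G_{kj}$ for its blocks and $G_{k\cdot}$ for its block rows.

**Lemma 6.2.** *With $C$ independent of the step-sizes and of the sequence $(A^s)$,*

$$\|G_{kj}(s,q)\|\le C\min\{\gamma_k,\gamma_j\},\qquad\sum_{q\le s}\|G(s,q)\|\le C,\qquad\sum_{s\ge q}\|G(s,q)\|\le C.$$

*Moreover, $\|G(s,q)\|\le\gamma_{\max}\exp(-\mu\gamma_{\min}(s-q)/4)$.*

The proof is in Appendix A. The lemma implies that the sum of $\|G_{k\cdot}(s,q)\|^2$ over either index is at most $C\gamma_k$. So each player's fluctuations are set by their own step-size. For fixed matrices, this decoupling is familiar from two-timescale stochastic approximation [10].

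Fix a thread of $(i,J)$ and a possible start $r$. A superscript $s$ will refer to the thread's stage in round $r+s$, with the convention $\hat x^n=\hat x^{n-1}$. Vectors without a player subscript contain the participants' components only. Define

$$F^s(y)=\big(\tilde v_k^s(\hat x_1^s,\dots,\hat x_{i-1}^s,y)\big)_{k\ge i},\qquad A^s=-\nabla F^s(\hat x^s).$$

Introduce the linear noise process and its remainder:

$$\xi^0=0,\qquad\xi^{s+1}=(I-\Gamma A^s)\xi^s+\Gamma U^s,\qquad b^s=F^s(\hat x^s+\xi^s)+A^s\xi^s.$$

These are defined whether or not the thread picks $r$. We also consider the same objects for the matrix $\Gamma'$, obtained by multiplying the slow participants' step-sizes by $\lambda^{-1/2}$.

We use the following standard inequality [13]. If scalar martingale differences $\zeta_q$ satisfy $\mathbb E[\exp(\zeta_q^2/\sigma_q^2)\mid\text{past}]\le e$ with deterministic $\sigma_q$, then

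$$\mathbb P\Big(\Big|\sum\zeta_q\Big|>x\Big(\sum\sigma_q^2\Big)^{1/2}\Big)\le2e^{-x^2/4}.$$

Now $\xi^s=\sum_{q<s}G(s,q+1)U^q$ has deterministic coefficients. Apply the inequality to each coordinate, and take a union bound over the polynomially many choices of thread, $r$ and $s$. With probability at least $1-C/T$, for both $\Gamma$ and $\Gamma'$,

$$\|\xi_k^s\|\le C\sqrt{\gamma_k\ell},\qquad\|b^s\|\le CJ\ell.\tag{6.1}$$

The second bound follows from the first, Lemma 2.1 and $\gamma_k\le\eta J$. This is our only use of smoothness.

### 6.2. A single probe

Suppose we are given numbers $\varepsilon_k(r)$. We say they are *valid in round $r$* if $\|Z_k(r)-\hat x_k^t\|\le\varepsilon_k(r)$ for every player $k$ and every stage $t$ of that round.

For a possible start $r$ of $(i,J)$, let $w_j$ be the variation of $\hat x_j$ over rounds $r,\dots,r+n-1$. Define

$$D(r)=\frac1n\sum_{j\ge i}\frac{w_j}{\gamma_j}+\frac1n\sum_{j<i}\sum_{s<n}\varepsilon_j(r+s),\tag{6.2}$$

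$$\Psi(r)=1+\frac{\min\{D(r),J\}^2}{E_i}+\sum_{j\ge i}\frac1{E_j}\Big[\varepsilon_j(r)^2+\frac1n\sum_{s<n}\varepsilon_j(r+s)^2\Big].$$

Call $r$ *good* if $D(r)\le J$ and $\Psi(r)\le\Omega J^2/E_i$, and *bad* otherwise.

**Proposition 6.3.** *The constants $C_1$ and $C_3$ can be chosen, independently of $C_2$ and $C_4$, so that the following holds on the event (6.1). If a probe has a good start $r$ and the numbers $\varepsilon_k$ are valid throughout it, then nobody quits,*

$$\|y_i^n-\hat x_i^n\|\le C\lambda J,\tag{6.3}$$

*and every participant $k$ satisfies*

$$\sum_{s<n}\|x_k^s-Z_k(r+s)\|^2\le C_3\lambda^2mE_k\Psi(r).\tag{6.4}$$

*Proof.* In this proof, $C$ does not depend on $C_1,\dots,C_4$. Let $\tau$ be the first step at which someone quits, with $\tau=n$ if nobody does. Write $\sum'$ for the sum over $0\le s\le\min\{\tau,n-1\}$.

**Step 1: a representation of the error.** For $s<\tau$, the bracket in the update of Algorithm 1 equals $\tilde v_k^s(Z_{<i}(r+s),\tilde y^s)+U_k^s$. Hence

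$$y^{s+1}-\hat x^{s+1}=y^s-\hat x^s+\Gamma\big[F^s(y^s)+U^s+f^s+g^s\big],$$

where

$$f^s=F^s(\tilde y^s)-F^s(y^s),\qquad g^s=\big(\tilde v^s_k(Z_{<i}(r+s),\tilde y^s)\big)_{k\ge i}-F^s(\tilde y^s)-\Gamma^{-1}(\hat x^{s+1}-\hat x^s).$$

The dead zone gives $\|f^s\|\le C\lambda J$. Validity and (6.2) give $\sum_{s<\tau}\|g^s\|\le CnD$.

By Lemma 2.1, there are admissible matrices $B^s$ with

$$F^s(y^s)-F^s(\hat x^s+\xi^s)=-B^s(y^s-\hat x^s-\xi^s).$$

From now on, let $G$ be built from $(B^s)$. These matrices are random, but Lemma 6.2 holds pathwise. Subtracting the recursion for $\xi$ and unrolling gives, for $s\le\tau$,

$$y^s-\hat x^s=\xi^s+G(s,0)\Gamma^{-1}(y^0-\hat x^0)+\sum_{q<s}G(s,q+1)\,(b^q+f^q+g^q).\tag{6.5}$$

The $k$-th component of the second term has norm at most $C\alpha_k$, where

$$\alpha_k=\sum_{j\ge i}\min\{1,\gamma_k/\gamma_j\}\,\varepsilon_j(r).$$

Note that $\alpha_k=\alpha_i$ for every slow $k$.

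**Step 2: a bound for every participant.** The terms $b$ and $f$ contribute at most $C\lambda J$ to (6.5). For the terms $g$, Minkowski's inequality gives

$${\sum}'\,\Big\|\sum_{q<s}G_{k\cdot}(s,q+1)g^q\Big\|^2\le C\gamma_k(nD)^2\le Cn\gamma_k\ell,$$

where we used $D\le J$ and (5.2). Also $\|x_k^s-\hat x_k^s\|\le\|y_k^s-\hat x_k^s\|+\lambda J$ and $J^2\le\gamma_k/\eta$. Therefore

$$\frac1n{\sum}'\|x_k^s-\hat x_k^s\|^2\le C(\lambda^2\gamma_k+\alpha_k^2).\tag{6.6}$$

**Step 3: slow participants move only when necessary.** We claim that if $\alpha_i\le J$, no slow participant leaves the dead zone up to step $\tau$.

Suppose otherwise, and let $s\le\tau$ be the first step at which some slow $k$ has $\|y_k^s-y_k^0\|>\lambda J$. Define an auxiliary sequence by

$$\bar y_j^q=y_j^0+\lambda^{-1/2}(y_j^q-y_j^0)\ \text{ for slow }j,\qquad\bar y_j^q=y_j^q\ \text{ for fast }j.$$

For $q<s$, every slow $j$ has $\tilde y_j^q=y_j^0$, so $\|\tilde y^q-\bar y^q\|\le C\sqrt\lambda J$. Thus $\bar y$ satisfies (6.5) up to step $s$, with $\Gamma'$ in place of $\Gamma$, and with

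$$\|f^q\|\le C\sqrt\lambda J,\qquad\sum_q\|g^q\|\le C\sqrt\lambda\,nD.$$

The corresponding rows satisfy $\|G_{k\cdot}\|\le C\gamma_i/\sqrt\lambda$. Hence $f$ and $g$ together contribute at most $C\gamma_inJ\le CJ\ell$ to component $k$. The initial term is at most $C\alpha_i\le CJ$, and the terms $\xi$ and $b$ contribute at most $CJ\ell$ by (6.1). So $\|\bar y_k^s-\hat x_k^s\|\le CJ\ell$.

Moreover,

$$\|y_k^0-\hat x_k^s\|\le\varepsilon_k(r)+w_k\le\alpha_k+\gamma_inD\le\alpha_k+C\ell D.\tag{6.7}$$

It follows that $\|y_k^s-y_k^0\|=\sqrt\lambda\,\|\bar y_k^s-y_k^0\|\le C\sqrt\lambda\,\ell J$. This is at most $\lambda J$ when $C_1$ is large, a contradiction. The claim follows.

If $\alpha_i\le J$, each slow $k$ therefore has $x_k^s=y_k^0$, and (6.7), which holds at every step, bounds their error. If $\alpha_i>J$, then $\gamma_k\le\eta\alpha_k^2$ for slow $k$, and we use (6.6). In both cases,

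$$\frac1n{\sum}'\|x_k^s-\hat x_k^s\|^2\le C\lambda^2(\alpha_k^2+D^2)\qquad\text{for slow }k.\tag{6.8}$$

**Step 4: conclusion.** By (5.3) and the Cauchy–Schwarz inequality,

$$p\alpha_k^2\le NE_k\sum_{j\ge i}\varepsilon_j(r)^2/E_j\le NE_k\Psi.$$

Also $pD^2\le E_k\Psi$, and $p\gamma_k\le\eta E_k$ for fast $k$. Use (6.6) for fast participants and (6.8) for slow ones. Since $n\le pm$ and $\|Z_k(r+s)-\hat x_k^s\|\le\varepsilon_k(r+s)$, we obtain

$${\sum}'\|x_k^s-Z_k(r+s)\|^2\le C_3\lambda^2mE_k\Psi$$

for a suitable $C_3$. The start is good, so the right side is at most $Q_k$. Nobody can then quit at step $\tau$. Hence $\tau=n$, and (6.4) holds.

Finally, take $s=n$ and component $i$ in (6.5). By the last bound in Lemma 6.2 and the choice of $n$, the initial term is at most $CT^{-2}/J\le CJ$. The terms $g$ contribute at most $C\gamma_inD\le CJ\ell$, and all others at most $C\lambda J$. This proves (6.3). ∎

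### 6.3. Bounding the baseline errors

We now choose the numbers $\varepsilon_k(r)$. Call an epoch of $(i,J)$ *safe* if all of the following hold:

- it is not the first epoch;
- at least three quarters of the possible starts in the preceding epoch are good;
- the variation of $\hat x_i$ over these two epochs is at most $J$.

Define

$$\varepsilon_i(r)=4\Lambda\max\Big(\{\sqrt{E_i}\}\cup\{J:\ r\text{ lies in an unsafe epoch of }(i,J)\}\Big).\tag{6.9}$$

The safety of an epoch depends only on the equilibrium path and on the values of $\varepsilon$ before that epoch. So (6.9) is a well-defined recursion, and all these objects are deterministic.

**Proposition 6.4.** *For suitable $C_2$ and $C_4$, there is an event of probability at least $1-C/T$ on which (6.1) holds and the numbers (6.9) are valid in every round. Moreover, for every player $k$ and every pair $(i,J)$,*

$$\sum_r\varepsilon_k(r)^2\le\Omega\bar TE_k,\qquad\sum_{\text{possible starts }r}\Psi(r)\le C\Omega\bar T.\tag{6.10}$$

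*Proof.* **Validity.** Consider a safe epoch. By Hoeffding's inequality, more than half of the threads picked a good start in the preceding epoch, except with probability $\exp(-\lceil24\ell\rceil/8)\le T^{-3}$. Intersect these events, over all safe epochs, with (6.1). The result has probability at least $1-C/T$.

On this event we use induction on $r$. Suppose the numbers are valid before round $r$, and let $t$ be a stage of round $r$. If $r$ lies in a safe epoch of $(i,J)$, Proposition 6.3 shows that more than half of the relevant reports are within $C\lambda J+J$ of $\hat x_i^t$. Hence

$$\|\zeta_J-\hat x_i^t\|\le\sqrt{d_i}\,(C\lambda+1)J\le\Lambda J$$

for large $C_2$. We also require $C_2\ge\operatorname{diam}\mathcal X$.

If round $r$ lies in a safe epoch at every scale $J\ge J_0$, all the corresponding balls contain $\hat x_i^t$. Then $J^*\le J_0$ and $\|Z_i(r)-\hat x_i^t\|\le2\Lambda J_0$. Apply this with $J_0$ equal to twice the largest unsafe scale. If no scale is unsafe, use the least scale, which is below $2\sqrt{E_i}$. If scale $1$ is unsafe, use the diameter bound. In each case the error is at most $\varepsilon_i(r)$.

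**Mean square.** Put $a_k=(\bar TE_k)^{-1}\sum_r\varepsilon_k(r)^2$ and $a=\sum_ka_k<\infty$. Fix $(i,J)$, and write $D=D'+D''$ for the two terms in (6.2). Summing over possible starts,

$$\sum_rD'(r)\le\sum_{j\ge i}\frac{V_j}{\gamma_j}\le\frac{CTE_i}J,\qquad\sum_rD''(r)^2\le N\bar TE_i\sum_{j<i}a_j.$$

The second bound uses $E_j\le E_i$ for $j<i$. Since $\min\{D,J\}^2\le2JD'+2D''^2$, we get

$$\sum_r\min\{D(r),J\}^2\le C\bar TE_i\Big(1+\sum_{j<i}a_j\Big),\qquad\sum_r\Psi(r)\le C\bar T(1+a).\tag{6.11}$$

A bad start satisfies $J^2\le\min\{D,J\}^2+E_i\Psi/\Omega$. So the number $n_{\mathrm{bad}}$ of bad starts obeys

$$J^2n_{\mathrm{bad}}\le C\bar TE_i\Big(1+\sum_{j<i}a_j+\frac a\Omega\Big).$$

The three ways of being unsafe account for at most $m$, $8n_{\mathrm{bad}}$ and $2mV_i/J$ rounds, respectively. By (5.2) and $V_i\ge1$,

$$J^2(m+2mV_i/J)\le3JmV_i\le C\ell TE_i.$$

Bound the square of the maximum in (6.9) by a sum over the at most $C\ell$ scales. Since $\Lambda^2\le C\ell^4$, this gives

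$$a_i\le P\Big(1+\frac a\Omega+\sum_{j<i}a_j\Big),\qquad P=C_4\ell^6.$$

The constant obtained here does not depend on $\Omega$, and we take it as the definition of $C_4$. Induction on $i$ now yields

$$a\le(1+P)^N(1+a/\Omega)=\Omega/2+a/2.$$

Thus $a\le\Omega$. Together with (6.11), this proves (6.10). ∎

### 6.4. Proof of Theorem 6.1

For (a), reduce to targets satisfying (5.1) and run the policy of Section 5. The complement of the event in Proposition 6.4 contributes at most $C$ to $\mathbb E[\operatorname{err}_k]$.

On that event, the total squared distance of player $k$'s baseline from equilibrium is at most $S\Omega\bar TE_k$. It remains to bound the total squared distance of their actions from the baseline.

A probe with a good start $r$ contributes at most $C_3\lambda^2mE_k\Psi(r)$, by (6.4). A probe with a bad start contributes at most $Q_k$, by the spending limit, and every bad start has $\Psi(r)\ge J^2/E_i$. In either case, the contribution is at most the deterministic quantity $C_3\lambda^2mE_k\Omega\Psi(r)$.

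Each thread picks each possible start with probability $2/m$. Summing over threads and using (6.10), we conclude that

$$\mathbb E[\operatorname{err}_k]\le C+2S\Omega\bar TE_k+CS\lambda^2\Omega^2\bar TE_k\le C\ell^{12N+7}\,TE_k.$$

For (b), replace every budget by $V_{\max}$ and take $E_k=(V_{\max}/T)^{2/3}$. Then (5.1) holds, and every participant in every probe is slow. In the definition of $\xi$, use $A^s=\mu I$. The first bound in (6.1) is unchanged, and the second follows from $\|b^s\|\le2\tilde L\|\xi^s\|\le CJ\sqrt\ell$. Smoothness was used nowhere else, so the rest of the proof applies. ∎

## 7. Concluding remarks

The optimal total error is $T^{1/3}V_{\max}^{2/3}$, up to logarithms, in both classes of games. The individual errors distinguish them. With Lipschitz gradients, everyone inherits the drift of the fastest player. With one more derivative, the fluctuations of a fast player largely cancel in the signals of a slow one, and (1.1) gives the price of exploiting this.

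Several questions remain open. We have not determined the region for Hölder continuous Jacobians, or for equilibria on the boundary of the action sets. Our policy knows the budgets and uses a common random schedule, and we do not know whether private randomness suffices. Finally, the power of the logarithm in Theorem 6.1 grows with the number of players, and we have not tried to optimize it.

## Appendix A. Proof of Lemma 6.2

Relabel the blocks so that $\gamma_1\le\gamma_2\le\cdots$. Consider the recursion

$$z^{s+1}=(I-\Gamma A^s)z^s+\Gamma f^s\qquad(s\ge q),$$

with $\|z^q\|\le1$ and $\|f^s\|\le1$. We first show, by induction on $k$, that

$$\sup_s\|z_k^s\|\le C.\tag{A.1}$$

Suppose this holds for the blocks before $k$, and let $w=(z_j)_{j\ge k}$. Then

$$w^{s+1}=w^s-\bar\Gamma(\bar A^sw^s-g^s),$$

where $\bar\Gamma$ and $\bar A^s$ are the corresponding principal submatrices. The matrix $\bar A^s$ is admissible, and $\|g^s\|\le C$ by the induction hypothesis. The energy $\mathcal E^s=\langle\bar\Gamma^{-1}w^s,w^s\rangle$ satisfies

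$$\begin{aligned}\mathcal E^{s+1}&\le\mathcal E^s-2\mu\|w^s\|^2+2\|g^s\|\|w^s\|+2\eta\tilde L^2\|w^s\|^2+2\eta\|g^s\|^2\\&\le\mathcal E^s-\tfrac\mu2\|w^s\|^2+\tfrac3\mu\|g^s\|^2\\&\le\big(1-\tfrac{\mu\gamma_k}2\big)\mathcal E^s+\tfrac3\mu\|g^s\|^2.\end{aligned}\tag{A.2}$$

Here we used $2\eta\tilde L^2=\mu$, $2\eta\le1/\mu$ and $\gamma_k\mathcal E^s\le\|w^s\|^2$. Consequently,

$$\|z_k^s\|^2\le\gamma_k\mathcal E^s\le\max\Big\{1,\ 6\mu^{-2}\sup_{s'}\|g^{s'}\|^2\Big\},$$

which proves (A.1).

Take $f=0$ and start from $\Gamma x$, with $x$ supported on block $j$. By scaling, (A.1) gives $\|G_{kj}(s,q)\|\le C\gamma_j$.

Next start from $z^{q_0}=0$, so that $z^s=\sum_{q_0<q\le s}G(s,q)f^{q-1}$. For a coordinate vector $x$, let $f^{q-1}$ be a unit vector in the direction of $G(s,q)^\top x$. Then (A.1) gives $\sum_q\|G(s,q)^\top x\|=\langle x,z^s\rangle\le C$. Summing over coordinate vectors yields $\sum_q\|G(s,q)\|\le C$. A finite sequence of matrices can be extended by $\mu I$, so $q_0$ is arbitrary.

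Now observe that

$$G(s,q)^\top=\big(I-\Gamma(A^q)^\top\big)\cdots\big(I-\Gamma(A^{s-1})^\top\big)\Gamma.$$

This is a product of the same form, for the reversed sequence of transposed matrices, which are again admissible. Applying the two bounds to it gives $\|G_{kj}(s,q)\|\le C\gamma_k$ and $\sum_s\|G(s,q)\|\le C$.

Finally, use (A.2) with $k=1$, $g=0$ and $z^q=\Gamma x$. Since $\mathcal E^q\le\gamma_{\max}\|x\|^2$ and $\|z^s\|^2\le\gamma_{\max}\mathcal E^s$, the exponential bound follows. ∎
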